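\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}

\title{Full Proportional Justified Representation Without Divisibility:\\ Exact Conditions for the Monroe Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In approval-based committee elections with $n$ voters and $k$ seats, the Monroe rule and the Greedy Monroe rule are known to satisfy Full Proportional Justified Representation (FPJR) if $k$ divides $n$. We replace this hypothesis by an arithmetic condition on $(n,k)$, one for each rule, that is necessary and sufficient for all possible outputs to satisfy FPJR. Under the same condition the outputs are even weakly priceable, a stronger property that can be verified efficiently. The two rules behave very differently:
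\begin{itemize}
\item The Monroe rule satisfies FPJR for \emph{every} $n>\frac{4}{27}k^3$. For $k\equiv 6\pmod 9$, it can fail at $n=\frac{4}{27}k^3$.
\item For $k\ge4$, the largest $n$ at which some execution of Greedy Monroe fails FPJR is exactly $k(2^{k-1}-2^{\lceil k/2\rceil})+\lfloor k/2\rfloor$.
\end{itemize}
We also characterize the pairs $(n,k)$ for which at least one Monroe-optimal committee always satisfies FPJR. For arbitrary $n$ and $k$, some FPJR committee has at least $7/8$ of the optimal Monroe score, and one with at least $1-1/e$ of it can be found in polynomial time. The first constant is best possible, and so is the second unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

Parliaments, boards and advisory panels are small bodies that act for a large population. They are commonly expected to be proportional: a group with shared interests should hold a share of the seats that matches its share of the population. In approval-based multi-winner voting \citep{LS23}, each of $n$ voters names the candidates they find acceptable, and $k$ winners are chosen. Proportionality then suggests that every $n/k$ voters are entitled to one winner.

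The rule of \citet{Mon95} implements this idea directly. It divides the voters into $k$ constituencies whose sizes differ by at most one, and gives each constituency its own winner, so that as many voters as possible approve their own representative. The optimization is NP-hard, and the Greedy Monroe rule is an efficient substitute that forms one constituency at a time.

Such rules are compared by means of axioms. \citet{ABC17} defined Justified Representation (JR) and proved that the Monroe rule satisfies it. \citet{SEL17} proved that both rules satisfy the stronger Proportional Justified Representation (PJR) if $k$ divides $n$. \citet{KLK25} introduced \emph{Full Proportional Justified Representation} (FPJR), which also protects groups that agree only partially. Their main theorem is that both rules satisfy FPJR, again if $k$ divides $n$.

Divisibility is a serious restriction. The number of seats is fixed before the turnout is known, and the theorem covers only one turnout in every $k$. The hypothesis cannot simply be deleted, since both rules can then violate PJR \citep{SEL17}. The reason is that some constituencies have more than $n/k$ members, and a group that fills several of these uses up more voters than its seats should cost. The known counterexamples do not tell us for which $n$ and $k$ this effect is large enough to cost a seat.

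We answer this question for all $n$ and $k$. For each $k$, only finitely many values of $n$ are problematic. The last of them is cubic in $k$ for the Monroe rule and exponential in $k$ for Greedy Monroe. With $20$ seats, for instance, the Monroe rule satisfies FPJR as soon as there are $1186$ voters, while Greedy Monroe can still violate it with $10{,}465{,}290$ voters. Here a rule is said to satisfy an axiom if all its possible outputs do, however its ties and other free choices are resolved.

Our contributions are as follows.
\begin{enumerate}[label=(\roman*)]
\item We characterize the pairs $(n,k)$ for which each rule satisfies FPJR (Theorem~\ref{thm:main}). The answer is the same for PJR, for PJR+, and for weak priceability, which implies the other three axioms. The conclusion is thus stronger than that of \citet{KLK25} even when $k\mid n$. For the remaining pairs, we determine the largest number of seats that a group can be denied (Proposition~\ref{prop:shortfall}).
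\item We deduce that $n>\frac4{27}k^3$ suffices for the Monroe rule, which is tight for infinitely many $k$, and we find the last failure of Greedy Monroe for every $k\geq4$ (Corollaries~\ref{cor:monroe} and~\ref{cor:greedy}).
\item We characterize the pairs $(n,k)$ for which FPJR can always be achieved by choosing well among the Monroe-optimal committees (Theorem~\ref{thm:ties}). For all pairs, FPJR costs at most $1/8$ of the optimal Monroe score, and this is tight (Theorem~\ref{thm:price}).
\item We give a polynomial-time rule that, for all $n$ and $k$, satisfies FPJR and EJR+ and obtains a $1-1/e$ fraction of the optimal Monroe score (Theorem~\ref{thm:efficient}).
\end{enumerate}

\subsection*{Related Work}

\subsubsection*{Proportionality of the Monroe Rules}
Our positive results build on the exchange argument of \citet{ABC17} and the averaging over witness sets of \citet{KLK25}. \citet{BLS18} showed that on party-list elections with $k\mid n$, the Monroe rule is the largest remainder method. The closest later work is by \citet{CE25}, who define versions of both rules for the Droop quota and prove that they satisfy Droop-FPJR if $k+1$ divides $n$. They leave open whether these versions satisfy Droop-PJR+. In Appendix~\ref{app:droop}, we show that they satisfy either axiom precisely when $k+1$ divides $n$ or $n+1$.

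\subsubsection*{Payment Certificates}
\citet{PS20} introduced priceability, which justifies a committee by payments from the voters. The relaxation we use is, up to normalization, the weak priceability of \citet{MSW22}. \citet{BGP26} recently used a more demanding payment certificate to show that core-stable committees exist and can be computed in polynomial time. Their rule has a different objective, and their result does not concern Monroe committees, which can violate the core even if $k\mid n$.

\subsubsection*{Approximation Under Proportionality Constraints}
\citet{SFS15} gave a greedy $(1-1/e)$-approximation for the Monroe score, without proportionality constraints. \citet{EFI22} and \citet{BP24} studied how much welfare and coverage must be given up for proportionality. Theorem~\ref{thm:efficient} carries their approach, which is to complete a proportional partial committee, over to the Monroe score.

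\section{Preliminaries}

An election has a set $V$ of $n\ge1$ voters, a committee size $k\ge1$, a set $C$ of at least $k$ candidates, and a ballot $A_v\subseteq C$ for each voter $v$. The \emph{supporters} of a candidate $c$ form the set $N_c=\{v: c\in A_v\}$. A \emph{committee} is a set $W$ of $k$ candidates. Its members are \emph{winners}, and the other candidates are \emph{losers}. A \emph{coalition} is a nonempty set $S\subseteq V$, and we put $W_S=W\cap\bigcup_{v\in S}A_v$. We write
\[
n=qk+r\quad(0\le r<k),\qquad d=k-r,\qquad x=\frac nk,
\]
where $q$ and $r$ are integers. We will often use the identities
\begin{equation}\label{eq:basic}
n=r(q+1)+dq=k(q+1)-d,\qquad q+1-x=\frac dk .
\end{equation}

\subsection{Proportional Representation Axioms}

Let $\ell\ge1$ be an integer. A coalition $S$ is \emph{$\ell$-cohesive} if $|S|\ge\ell x$ and its members have $\ell$ approved candidates in common. It is \emph{$\ell$-deprived} if $|S|\ge\ell x$ and its members have an approved loser in common. It is \emph{weakly $\ell$-cohesive} if there is a \emph{witness} $T\subseteq C$ with $|S|\ge|T|x$ and $|A_v\cap T|\ge\ell$ for all $v\in S$. The axioms below impose their requirement on $W$ for every $\ell$.
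\begin{itemize}
\item \textbf{PJR \citep{SEL17}:} $|W_S|\ge\ell$ for all $\ell$-cohesive $S$.
\item \textbf{FPJR \citep{KLK25}:} $|W_S|\ge\ell$ for all weakly $\ell$-cohesive $S$.
\item \textbf{PJR+ \citep{BP23}:} $|W_S|\ge\ell$ for all $\ell$-deprived $S$.
\item \textbf{EJR+ \citep{BP23}:} every $\ell$-deprived $S$ has a member $v$ with $|A_v\cap W|\ge\ell$.
\end{itemize}
Both FPJR and PJR+ imply PJR, and neither implies the other \citep{KLK25}.

A \emph{payment system} for a set $Y\subseteq C$ consists of amounts $p_v(c)\ge0$, positive only for $c\in A_v\cap Y$, such that each voter pays at most $1$ in total and each candidate receives at most $x$ in total. The \emph{reserve} of a voter is $b_v=1-\sum_cp_v(c)$, and the reserve behind a candidate is $B(c)=\sum_{v\in N_c}b_v$.

\begin{definition}
A committee is \emph{weakly priceable} if it has a payment system in which $B(c)<x$ for every loser $c$.
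\end{definition}

This can be tested by a linear program that minimizes the largest $B(c)$ over the losers. The case $\Delta=0$ of the next lemma shows that weak priceability implies FPJR and PJR+.

\begin{lemma}\label{lem:certificate}
Let $\Delta\ge0$ be an integer, and let $W$ have a payment system with $B(c)<(\Delta+1)x$ for all losers $c$. Then $|W_S|\ge\ell-\Delta$ for every coalition $S$ that is $\ell$-deprived or weakly $\ell$-cohesive.
\end{lemma}

\begin{proof}
Let $w=|W_S|$; we may assume $w<\ell$. It is enough to find a loser $c$ with $B(c)\ge(\ell-w)x$. The members of $S$ pay only for $W_S$, so $\sum_{v\in S}b_v\ge|S|-wx$. If $S$ is $\ell$-deprived, we can therefore take its commonly approved loser.

Otherwise, let $T$ be a witness. After discarding candidates whom nobody in $S$ approves, we have $T\cap W\subseteq W_S$, and still $|T|\ge\ell>w$. Delete exactly $w$ candidates from $T$, including all of $T\cap W$. This leaves a nonempty set $T'$ of losers, of whom every voter in $S$ approves at least $\ell-w$. Hence
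\[
\sum_{c\in T'}B(c)\ge(\ell-w)\sum_{v\in S}b_v\ge(\ell-w)(|T|-w)x=|T'|\,(\ell-w)x,
\]
and some $c\in T'$ is as required.
\end{proof}

All our counterexamples are \emph{party-list elections}. In these, the voters are divided into parties, which may be empty. Each party has $k$ candidates of its own, and each voter approves exactly the candidates of their party. PJR then demands at least $\ell$ seats for every party with at least $\ell x$ voters.

\subsection{Approval-based Multi-winner Rules}

We say that a rule \emph{satisfies an axiom for $(n,k)$} if, in every election with $n$ voters and committee size $k$, every committee that the rule can output satisfies the axiom.

\subsubsection{The Monroe Rule}
A \emph{Monroe assignment} for a committee $W$ is a map $\pi:V\to W$ that sends $q+1$ voters to each of $r$ winners, and $q$ voters to each of the other $d$. A voter $v$ is \emph{satisfied} if $\pi(v)\in A_v$. The \emph{load} $\sigma(c)$ of a winner is the number of satisfied voters in its constituency $\pi^{-1}(c)$, and $c$ is \emph{overloaded} if $\sigma(c)=q+1$. There are at most $r$ overloaded winners. The \emph{Monroe score} $M(W)$ is the largest number of satisfied voters in a Monroe assignment for $W$. The Monroe rule outputs a committee of maximum score $\OPT$, with an assignment that attains this score.

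We extend the score to sets $Y$ of at most $k$ candidates. A \emph{partial assignment} for $Y$ sends some of the voters to members of $Y$ whom they approve, so that all loads are at most $q+1$ and at most $r$ loads equal $q+1$. Its size is the number of assigned voters, and $M(Y)$ is the largest size. For committees the two definitions agree, since every partial assignment can be filled up to a Monroe assignment. The function $M$ is monotone under inclusion.

\subsubsection{The Greedy Monroe Rule}
Let $\kappa_i=q+1$ for $i\le r$, and $\kappa_i=q$ for $r<i\le k$. In round $i=1,\dots,k$, Greedy Monroe elects a new candidate $c_i$ with the largest number $a_i$ of unassigned supporters, and assigns $\min\{a_i,\kappa_i\}$ of these supporters to $c_i$. If $a_i<\kappa_i$, it also assigns $\kappa_i-a_i$ arbitrary unassigned voters to $c_i$. We call them \emph{fillers}. The fillers are exactly the unsatisfied voters of the resulting Monroe assignment.

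\subsubsection{The Method of Equal Shares}
We need only the following facts about this polynomial-time rule \citep{PS20}. It returns a set $Y$ of at most $k$ candidates and a payment system in which every member of $Y$ receives exactly $x$, and $B(c)<x$ for all $c\notin Y$. Moreover, every committee containing $Y$ satisfies EJR+ \citep{BP23}.

\section{When the Monroe Rules Satisfy FPJR}

The following example shows the two ways in which the rules can fail.

\begin{example}[Two Failures with Six Seats]\label{ex:six}
Let $k=6$. First, take $n=32$ voters in parties of sizes $16,4,4,4,4$. The constituencies have sizes $6,6,5,5,5,5$. Giving two seats to the first party and one to each other party leaves four voters unsatisfied. This is optimal, because a third seat for the first party would exclude one of the others. However, PJR demands three seats for the first party.

Second, take $n=147$ voters in parties of sizes $49,24,23,21,18,12$. The constituencies have sizes $25,25,25,24,24,24$. Greedy Monroe starts with a seat for the first party, of which $24$ voters remain. It can then serve the other parties in order, taking $1,2,3,6,12$ fillers from the first party. That party ends with one seat, although PJR demands two.
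\end{example}

We will see that $32$ and $147$ are the largest numbers of voters for which the respective rule fails with six seats. Our main theorem decides every pair $(n,k)$. For $0\le j\le r$, put
\[
h_j=\floor{\frac{(j+1)d}{k}}.
\]

\begin{theorem}\label{thm:main}
Let $n,k\ge1$, and let $X$ be any one of PJR, FPJR, PJR+ and weak priceability.
\begin{enumerate}[label=(\alph*)]
\item The Monroe rule satisfies $X$ for $(n,k)$ if and only if
\[
(k-j+1)\,h_j\le q+d\qquad\text{for all } 0\le j\le r.
\]
\item The Greedy Monroe rule satisfies $X$ for $(n,k)$ if and only if
\[
2^{k-j}\,h_j<q+2^d\qquad\text{for all } 0\le j\le r.
\]
\end{enumerate}
\end{theorem}

If $k\mid n$, then $r=0$, $d=k$, $h_0=1$ and $q\ge1$, so both conditions hold. This recovers the theorem of \citet{KLK25}.

\subsection{Counting Unsatisfied Supporters}

The proof rests on finding the largest number of unsatisfied supporters that a loser can have when $j$ winners are overloaded. For the two rules, these numbers turn out to be
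\[
U^{\mathrm M}_j=\floor{\frac{n-j(q+1)}{k-j+1}},\qquad
U^{\mathrm G}_j=\floor{\sum_{i=j+1}^k\frac{\kappa_i}{2^{i-j}}}=\floor{q+1-\frac{q+2^d}{2^{k-j}}}\qquad(0\le j\le r).
\]
The last equality holds because the sum equals $q(1-2^{j-k})+(1-2^{j-r})$. Both numbers lie between $0$ and $q$.

\begin{lemma}\label{lem:upper}
Let $(W,\pi)$ be an output of one of the two rules, with exactly $j$ overloaded winners. Let $c$ be a loser with $u$ unsatisfied supporters. Then $u\le U^{\mathrm M}_j$ for the Monroe rule, and $u\le U^{\mathrm G}_j$ for Greedy Monroe.
\end{lemma}

\begin{proof}
\emph{The Monroe rule.} Assume $u\ge1$. We claim that
\begin{equation}\label{eq:exchange}
\sigma(c')\ge u\quad\text{for every winner $c'$ with }\sigma(c')<|\pi^{-1}(c')|.
\end{equation}
If this fails for $c'$, replace $c'$ by $c$, assign $\sigma(c')+1$ of the unsatisfied supporters to $c$, and keep the satisfied voters of the other winners in place. No load exceeds the corresponding old constituency size. So this is a partial assignment of size $\OPT+1$, which is impossible.

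Since there is an unsatisfied voter, \eqref{eq:exchange} applies to some winner. That winner has load at most $q$, so $u\le q$. Winners to whom \eqref{eq:exchange} does not apply have load at least $q$. Hence all loads are at least $u$. Counting the satisfied voters and the $u$ unsatisfied supporters of $c$ gives $n\ge j(q+1)+(k-j)u+u$, as required.

\emph{Greedy Monroe.} The sequences $a_i$ and $\kappa_i$ are nonincreasing, hence so is $\sigma(c_i)=\min\{a_i,\kappa_i\}$. The overloaded winners are therefore $c_1,\dots,c_j$, and the first $j$ rounds use no fillers. Let $u_i$ count the supporters of $c$ who become fillers in rounds $i,\dots,k$. Then $u_{j+1}=u$ and $u_{k+1}=0$. We show by backward induction that
\begin{equation}\label{eq:halving}
2u_i\le u_{i+1}+\kappa_i\quad\text{and}\quad u_i\le\kappa_i .
\end{equation}
We know that $u_{i+1}\le\kappa_i$, either because $i=k$ or by induction. So the second inequality follows from the first, and the first is clear if round $i$ has no fillers. If round $i$ has fillers, it has $\kappa_i-a_i$ of them. Candidate $c$ was available in this round and had at least $u_i$ unassigned supporters, so $a_i\ge u_i$. Thus $u_i-u_{i+1}\le\kappa_i-a_i\le\kappa_i-u_i$, which proves \eqref{eq:halving}. Iterating gives $u\le\sum_{i>j}\kappa_i2^{j-i}$, and $u$ is an integer.
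\end{proof}

The next two lemmas provide matching elections. The first has an extra parameter $s$, which we use again in Section~\ref{sec:enforce}.

\begin{lemma}\label{lem:lower-monroe}
Let $0\le j\le r$ and $0\le u\le s$ be integers with $j(q+1)+u+(k-j)s\le n$. There is a party-list election with $n$ voters, $k$ seats and a \emph{main party} of $j(q+1)+u$ voters such that
\begin{enumerate}[label=(\roman*)]
\item $\OPT=n-u$, and some optimal committee gives exactly $j$ seats to the main party;
\item every committee that gives more than $j$ seats to the main party has score at most $n-s$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\sum_{i>j}\kappa_i=n-j(q+1)=(k-j)(q+1)-d$. As $d\ge1$, the hypothesis implies $s\le q$. It also allows us to choose integers $s_i$ with $s\le s_i\le\kappa_i$ for $j<i\le k$, whose sum is $\sum_{i>j}\kappa_i-u$. Add $k-j$ parties of these sizes to the main party, for a total of $n$ voters.

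The committee with $j$ seats for the main party and one for each other party has a partial assignment of size $n-u$. Any committee with at most $j$ seats for the main party leaves at least $u$ members of that party unsatisfied. Any committee with more than $j$ such seats omits another party, and leaves at least $s\ge u$ voters unsatisfied.
\end{proof}

\begin{lemma}\label{lem:lower-greedy}
For each $0\le j\le r$, there is a party-list election with $n$ voters and $k$ seats in which Greedy Monroe can give exactly $j$ seats to a party of $j(q+1)+U^{\mathrm G}_j$ voters.
\end{lemma}

\begin{proof}
Set $u_{k+1}=0$, and for $i=k,\dots,j+1$ set
\[
u_i=\floor{\frac{u_{i+1}+\kappa_i}{2}},\qquad s_i=\ceil{\frac{u_{i+1}+\kappa_i}{2}}=\kappa_i-(u_i-u_{i+1}).
\]
By backward induction, $u_{i+1}\le u_i\le s_i\le\kappa_i$. In particular, the sequence $s_i$ is nonincreasing. The identity $\lfloor(\lfloor y\rfloor+\kappa)/2\rfloor=\lfloor(y+\kappa)/2\rfloor$ for integers $\kappa$ gives $u_{j+1}=U^{\mathrm G}_j$.

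Take a main party of size $j(q+1)+u_{j+1}$, and parties $j+1,\dots,k$ of sizes $s_{j+1},\dots,s_k$. The sizes add up to $j(q+1)+\sum_{i>j}\kappa_i=n$. In each of the first $j$ rounds, the main party has at least $q+1$ unassigned voters, so it can be given the seat. Suppose that at the start of a round $i>j$, the unassigned voters are the parties $i,\dots,k$ and $u_i$ members of the main party. This is true for $i=j+1$. Party $i$ is a largest of these groups, so it can be given the seat, with $\kappa_i-s_i=u_i-u_{i+1}$ fillers from the main party. The supposition then holds for round $i+1$.
\end{proof}

\subsection{Proof of the Characterization}

Every Monroe assignment \emph{induces} a payment system, in which each satisfied voter of a winner $c$ pays $\min\{1,x/\sigma(c)\}$ to $c$. Unsatisfied voters keep their whole unit. The constituency of an overloaded winner keeps $q+1-x=d/k$ in total, and all other voters keep nothing. So if $j$ winners are overloaded and the loser $c$ has $u$ unsatisfied supporters, then
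\begin{equation}\label{eq:reserve}
B(c)\le u+\frac{jd}{k}.
\end{equation}
Since $x=q+1-d/k$, every integer $u$ satisfies
\begin{equation}\label{eq:critical}
u+\frac{jd}{k}\ge x\quad\Longleftrightarrow\quad u\ge q+1-h_j .
\end{equation}

We first prove a quantitative statement. The \emph{shortfall} of a committee $W$ is the least integer $\Delta\ge0$ such that $|W_S|\ge\ell-\Delta$ for all $\ell$ and all weakly $\ell$-cohesive $S$. FPJR says that the shortfall is zero.

\begin{proposition}\label{prop:shortfall}
Let $U_j=U^{\mathrm M}_j$ for the Monroe rule and $U_j=U^{\mathrm G}_j$ for Greedy Monroe. Over all elections with $n$ voters and $k$ seats, the largest shortfall of an output of the rule is
\[
\Delta=\max_{0\le j\le r}\floor{\frac{U_j+jd/k}{x}}.
\]
If $\Delta=0$, all outputs are weakly priceable. If $\Delta\ge1$, some output violates PJR in a party-list election.
\end{proposition}

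\begin{proof}
By Lemma~\ref{lem:upper} and \eqref{eq:reserve}, the payments induced by any output satisfy $B(c)<(\Delta+1)x$ for all losers $c$. For $\Delta=0$ this is weak priceability, and in general Lemma~\ref{lem:certificate} bounds the shortfall by $\Delta$.

Suppose $\Delta\ge1$, and let $j$ attain the maximum. By Lemma~\ref{lem:lower-monroe} with $u=s=U_j$, or by Lemma~\ref{lem:lower-greedy}, the rule can give exactly $j$ seats to a party of size
\[
j(q+1)+U_j=jx+\frac{jd}{k}+U_j\ge(j+\Delta)x.
\]
This party is $(j+\Delta)$-cohesive. So PJR is violated, and the shortfall is at least $\Delta$.
\end{proof}

Since $U_j\le x$ and $jd\le k^2/4$, neither rule ever has a shortfall above $1+\lfloor k^2/(4n)\rfloor$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The axiom $X$ is implied by weak priceability and implies PJR. By Proposition~\ref{prop:shortfall} and \eqref{eq:critical}, a rule therefore fails $X$ for $(n,k)$ if and only if $U_j\ge q+1-h_j$ for some $0\le j\le r$. The right-hand side is an integer, so we can drop the floor in the definition of $U_j$.
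\begin{itemize}
\item For the Monroe rule, \eqref{eq:basic} turns the inequality into $(k-j)(q+1)-d\ge(k-j+1)(q+1-h_j)$. This is equivalent to $(k-j+1)h_j\ge q+d+1$.
\item For Greedy Monroe, the inequality says that $(q+2^d)/2^{k-j}\le h_j$.
\end{itemize}
These are the negations of the inequalities in (a) and (b).
\end{proof}

\subsection{A Cubic and an Exponential Threshold}

\begin{corollary}\label{cor:monroe}
If $n>\frac4{27}k^3$, every output of the Monroe rule is weakly priceable and satisfies FPJR. If $k\equiv6\pmod9$ and $n=\frac4{27}k^3$, the Monroe rule can violate PJR.
\end{corollary}

\begin{proof}
Suppose that condition (a) fails at $j$. Then $k(q+d+1)\le(k-j+1)(j+1)d$. As $d\le k-j$, we obtain
\[
n=k(q+1)-d\le d\bigl((k-j+1)(j+1)-k-1\bigr)=dj(k-j)\le j(k-j)^2\le\frac4{27}k^3 .
\]
For the second claim, write $k=3a$ with $a\equiv2\pmod3$, so that $n=4a^3$. Then $q=(4a^2-1)/3$, $r=a$, $d=2a$ and $h_a=(2a+2)/3$. Condition (a) fails at $j=a$, because $(2a+1)(2a+2)/3=q+d+1$.
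\end{proof}

\begin{corollary}\label{cor:greedy}
For $k\ge4$, the largest $n$ such that Greedy Monroe fails FPJR for $(n,k)$ is
\[
n_k=k\bigl(2^{k-1}-2^{\lceil k/2\rceil}\bigr)+\lfloor k/2\rfloor .
\]
\end{corollary}

\begin{proof}
For $n=n_k$ we have $d=\lceil k/2\rceil$, $h_1=1$ and $q+2^d=2^{k-1}$, so condition (b) fails at $j=1$.

Now let $n$ be arbitrary, and suppose that $q+2^d\le2^{k-j}h_j$ for some $j\le r$. Then $k\nmid n$, so $d<k$ and $h_j\le j$. Recall that $j2^{-j}\le1/2$ for all integers $j\ge0$. If $d\ge\lceil k/2\rceil$, we get $q\le2^{k-1}-2^{\lceil k/2\rceil}$ and $r\le\lfloor k/2\rfloor$, hence $n\le n_k$. If $d<k/2$, then $h_j<(j+1)/2$, so $h_j\le j/2$ and $q+2^d\le2^{k-2}$. In this case $n<k(q+1)\le k2^{k-2}\le n_k$, where the last step uses $\lceil k/2\rceil\le k-2$.
\end{proof}

The exponential threshold is caused by the early placement of fillers. Suppose that Greedy Monroe is changed to place all fillers after round $k$. The $u$ unsatisfied supporters of a loser then stay unassigned in all rounds, so $a_i\ge u$ for all $i$, and \eqref{eq:exchange} holds. This is the only property of the Monroe rule that the proof of Lemma~\ref{lem:upper} uses. The changed rule therefore satisfies weak priceability under condition (a), and in particular for all $n>\frac4{27}k^3$.

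\section{Enforcing FPJR for All Electorate Sizes}\label{sec:enforce}

When condition (a) fails, we may look for a proportional committee among the other Monroe-optimal ones, or accept a lower score. This section determines what either option can achieve. We will need to turn payments back into assignments.

\begin{lemma}\label{lem:round}
Let $|Y|\le k$. Then $M(Y)$ is computable in polynomial time, and it is at least the total amount paid in any payment system for $Y$.
\end{lemma}

\begin{proof}
Build a network with arcs of capacity $1$ from a source to each voter, and from each voter to each member of $Y$ whom they approve. Each member of $Y$ has an arc of capacity $q$ to the sink and an arc of capacity $1$ to a hub. The hub has an arc of capacity $r$ to the sink. Integral flows give partial assignments of the same size, and conversely, so the maximum flow value is $M(Y)$. A payment system defines a fractional flow whose value is the total amount paid: each member of $Y$ receives at most $q+r/k$, and so needs to send at most $r/k$ through the hub.
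\end{proof}

We use the following \emph{repair procedure}. Its input is a committee $W_0$. Take a Monroe assignment with $M(W_0)$ satisfied voters, together with its induced payments. Let $j$ be the number of overloaded winners, and list the other winners as $w_1,\dots,w_{k-j}$ in order of their loads $\sigma_1\le\dots\le\sigma_{k-j}\le q$. In step $i=1,2,\dots$, do the following.
\begin{enumerate}[label=(\roman*)]
\item Stop if $B(c)<x$ for all candidates $c$ outside the current committee.
\item Otherwise add such a candidate with $B(c)\ge x$, and let its supporters pay it exactly $x$ from their reserves.
\item Remove $w_i$, and refund the amount $\sigma_i$ that it received.
\end{enumerate}

\begin{lemma}\label{lem:repair}
The procedure runs in polynomial time and stops with a weakly priceable committee $W$ after $t\le k-j$ replacements. With $L=\sigma_1+\dots+\sigma_t$, the loss $\lambda=M(W_0)-M(W)$ satisfies
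\[
\lambda\le L\qquad\text{and}\qquad\lambda\le\frac{jd}{k}+L-tx .
\]
\end{lemma}

\begin{proof}
After $k-j$ replacements, all $k$ winners would receive exactly $x$ and all reserves would be zero. So the procedure stops by then, and its stopping condition is weak priceability. All amounts can be kept integer multiples of $1/(k(q+1))$, so the running time is polynomial.

Keeping the satisfied voters of the original winners who were never removed shows that $M(W)\ge M(W_0)-L$. The total payment is $M(W_0)-jd/k$ at the start, and it grows by $x-\sigma_i$ in step $i$. Lemma~\ref{lem:round} now gives the second bound.
\end{proof}

\subsection{Choosing Among Optimal Committees}

\begin{theorem}\label{thm:ties}
Let $n,k\ge1$, and let $X$ be any one of PJR, FPJR, PJR+ and weak priceability. Every election with $n$ voters and $k$ seats has a committee of score $\OPT$ that satisfies $X$ if and only if $q=0$ or
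\[
(k-j+1)(h_j-1)<q+d\qquad\text{for all }0\le j\le r.
\]
\end{theorem}

\begin{proof}
Let $y_j=q+1-h_j$. Using \eqref{eq:basic}, the displayed inequality fails at $j$ if and only if
\begin{equation}\label{eq:strict}
j(q+1)+y_j+(k-j)(y_j+1)\le n .
\end{equation}

Suppose first that $q\ge1$ and that \eqref{eq:strict} holds for some $j\le r$. We apply Lemma~\ref{lem:lower-monroe} with $u=\max\{y_j,0\}$ and $s=u+1$. Its hypothesis is \eqref{eq:strict} if $y_j\ge0$, and otherwise follows from $j(q+1)+(k-j)\le kq+j\le n$. In the resulting election, no optimal committee gives the main party more than $j$ seats. By \eqref{eq:critical}, this party has $jx+jd/k+u\ge(j+1)x$ voters. So all optimal committees violate PJR.

Conversely, suppose that some election has no optimal committee that is weakly priceable. Apply the repair procedure to an optimal committee. Then $\lambda\ge1$, and $\lambda\le L$ forces $t\ge1$ and $q\ge1$. As $\sigma_i\le x$ for all $i$, Lemma~\ref{lem:repair} also gives $1\le jd/k+\sigma_1-x$. By \eqref{eq:critical}, this means $\sigma_1\ge y_j+1$. The first candidate added had $B(c)\ge x$, so by \eqref{eq:reserve} and \eqref{eq:critical}, the initial assignment has at least $y_j$ unsatisfied voters. It also has at least $j(q+1)+(k-j)\sigma_1$ satisfied voters. Adding these counts yields \eqref{eq:strict}.
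\end{proof}

In particular, no tie-breaking improves the constant $4/27$ in Corollary~\ref{cor:monroe}. For large $k$, take $j=r=\lfloor k/3\rfloor$ and $q=(d+1)(h_r-1)-d\geq1$. The condition of Theorem~\ref{thm:ties} then fails. Since $d=2k/3+O(1)$ and $h_r=2k/9+O(1)$, we have $n=\frac4{27}k^3-O(k^2)$.

\subsection{FPJR Costs at Most One Eighth of the Monroe Score}

\begin{theorem}\label{thm:price}
In every election, any given committee $W_0$ can be transformed in polynomial time into a weakly priceable committee $W$, which thus satisfies FPJR, with
\[
M(W)\ge\Bigl(1-\frac{qrd}{n^2}\Bigr)M(W_0)\ge\frac78\,M(W_0).
\]
If $n$ divides $rd$, there is an election with $n$ voters and $k$ seats in which no PJR committee has score above $(1-qrd/n^2)\OPT$. For $(n,k)=(8,6)$, this factor equals $7/8$.
\end{theorem}

\begin{proof}
Run the repair procedure. If $t=0$, nothing is lost. Otherwise let $\mu=L/t$, so that $0\le\mu\le q\le x$. Combining the two bounds of Lemma~\ref{lem:repair} with weights $(x-\mu)/x$ and $\mu/x$ gives
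\[
\lambda\le\frac{x-\mu}{x}\,t\mu+\frac{\mu}{x}\Bigl(\frac{jd}{k}-t(x-\mu)\Bigr)=\frac{\mu jd}{n}.
\]
We may therefore assume $\mu,j>0$, and hence $q,r>0$. Since $\mu$ is the average of the $t$ smallest of the loads $\sigma_i$, we have $M(W_0)\ge j(q+1)+(k-j)\mu$. Using $\mu\le q$ and $j\le r$,
\[
\frac{M(W_0)}{\mu j}\ge\frac{q+1}{\mu}+\frac{k-j}{j}\ge\frac{q+1}{q}+\frac dr=\frac{n}{qr}.
\]
It follows that $\lambda\le(qrd/n^2)M(W_0)$. Next, the AM--GM inequality applied to $n=r(q+1)+dq$ gives $n^2\ge4(q+1)qrd$. So $qrd/n^2\le1/8$ if $q\ge1$, and this is trivial if $q=0$.

For tightness, take one party of size $r(q+1)$ and $d$ parties of size $q$, so that $\OPT=n$. By \eqref{eq:basic}, $r(q+1)=(r+rd/n)x$. If $rd/n$ is an integer, a PJR committee gives at least $r+rd/n$ seats to the first party. It then omits at least $rd/n$ of the other parties, and its score is at most $n-qrd/n$. For $(n,k)=(8,6)$ we have $q=1$, $r=2$ and $d=4$.
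\end{proof}

The factor $1-qrd/n^2$ depends only on the ratio $n/k$. It is best possible for every value of this ratio, because the pair $(n^2,nk)$ has the same ratio and meets the divisibility requirement of the theorem.

\subsection{An Efficient Rule with the Optimal Approximation Ratio}

Repairing the output of a $(1-1/e)$-approximation algorithm could lose a further factor of $7/8$. We avoid this loss by securing proportionality first.

\begin{theorem}\label{thm:efficient}
Run the Method of Equal Shares, and fill the remaining seats one by one, each time with a candidate that increases $M$ the most. This takes polynomial time. In every election, the resulting committee $W$ is weakly priceable, satisfies FPJR and EJR+, and has $M(W)\ge(1-1/e)\OPT$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees a larger constant fraction of $\OPT$.
\end{theorem}

The usual greedy analysis needs an additional case, because the winners compete for the $r$ larger constituencies.

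\begin{lemma}\label{lem:augment}
Let $|Y|<k$ and $G=\OPT-M(Y)$. Then $M(Y)\ge\frac23\OPT$, or some candidate $c\notin Y$ satisfies $M(Y\cup\{c\})\ge M(Y)+G/k$.
\end{lemma}

\begin{proof}
Assume $G>0$. Give each candidate $c$ the \emph{slots} $(c,1),\dots,(c,q+1)$. Call a set of slots independent if its slots can be matched to distinct voters who approve the respective candidates. This defines a transversal matroid. Let $I$ and $I^*$ be the slots used by largest partial assignments for $Y$ and for an optimal committee, where each candidate uses its lowest-numbered slots. By the exchange property, there is a set $Z\subseteq I^*\setminus I$ of size $G$ such that $I\cup Z$ is independent. Let $z_c$ be the number of slots of $c$ in $Z$. At most $k$ candidates occur in $Z$, so $\max_cz_c\ge G/k$.

Suppose that fewer than $r$ candidates have load $q+1$ in $I$, and let $c$ maximize $z_c$. Adding its $z_c$ slots to $I$ gives a partial assignment for $Y\cup\{c\}$ of size $M(Y)+z_c$. This also shows that $c\notin Y$, and we are done.

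Now suppose that exactly $r$ candidates have load $q+1$ in $I$. Then $M(Y)\ge r(q+1)$, so $0<G\le dq\le kq$, and $q\ge1$. A candidate $c\in Y$ with $z_c\ge1$ has load at least $q$ in $I$, since we could otherwise enlarge the assignment for $Y$. Its only slot in $Z$ is thus $(c,q+1)$. The set $I^*$ has at most $r$ slots of this form. So if all slots in $Z$ belong to members of $Y$, then $G\le r\le M(Y)/2$, which gives $M(Y)\ge\frac23\OPT$. Otherwise, because $z_c\le1$ on $Y$, the maximum of $z_c$ is attained by some $c\notin Y$. We can add $\min\{z_c,q\}\ge G/k$ of its slots to $I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
Let $Y_0$ be the output of Equal Shares, and let $b=|Y_0|$. Its payments show that every committee containing $Y_0$ is weakly priceable, and every such committee satisfies EJR+. Lemma~\ref{lem:round} gives the running time, and also $M(Y_0)\ge bx\ge\frac bk\OPT$. If the score reaches $\frac23\OPT$ at some point, we are done, as $\frac23>1-1/e$. Otherwise, $k-b$ applications of Lemma~\ref{lem:augment} give
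\[
\OPT-M(W)\le\Bigl(1-\frac bk\Bigr)\Bigl(1-\frac1k\Bigr)^{k-b}\OPT\le\frac{\OPT}{e}.
\]

For the last claim, recall that choosing $k$ sets from a given family to maximize the size of their union is NP-hard to approximate within $1-1/e+\varepsilon$, for every $\varepsilon>0$ \citep{Fei98}. Given an instance with $n_0$ elements, take the sets as candidates, and let each element be a voter who approves the sets containing it. Add $(k-1)n_0$ voters with empty ballots. Every constituency now has size $n_0$, so the Monroe score of a committee is the size of its union.
\end{proof}

\section{Conclusion}

We determined all pairs $(n,k)$ for which the Monroe rule and Greedy Monroe satisfy FPJR. Party-list elections are the worst case for both rules: if a rule gives every party its lower quota for a given pair $(n,k)$, then its outputs are weakly priceable in all elections with these parameters. For the Monroe rule, divisibility plays no role above $\frac4{27}k^3$ voters, and for smaller electorates FPJR can be enforced at a cost of at most one eighth of the score.

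Our counterexamples for Greedy Monroe take all fillers from one party. Postponing the fillers makes a cubic number of voters sufficient, and it would be interesting to know how the rule behaves if it draws them at random. Another natural direction is to study constituencies whose sizes may differ by more than one.

\appendix

\section{The Monroe Rules with the Droop Quota}\label{app:droop}

In this appendix, we change notation and write $n=q(k+1)+r$ with $0\le r\le k$, and $x=n/(k+1)$. In the Droop versions of the rules \citep{CE25}, $r$ winners are assigned $q+1$ voters each, the other winners are assigned $q$ voters each, and the remaining $q$ voters go to a dummy whom nobody approves. Droop Monroe maximizes the number of satisfied voters. Droop Greedy Monroe runs $k$ rounds as before, with $\kappa_i=q+1$ for $i\le r$ and $\kappa_i=q$ otherwise, and then gives the leftover voters to the dummy. The Droop versions of the axioms use the size requirements $|S|>\ell x$ and $|S|>|T|x$.

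In contrast to Theorem~\ref{thm:main}, a large electorate does not help these rules.

\begin{theorem}
Let $X$ be any one of Droop-PJR, Droop-FPJR and Droop-PJR+. Each of Droop Monroe and Droop Greedy Monroe satisfies $X$ for $(n,k)$ if and only if $k+1$ divides $n$ or $n+1$.
\end{theorem}

\begin{proof}
We first show that a loser $c$ has at most $q$ unsatisfied supporters. For Droop Monroe, suppose that it has more. Then one of them is assigned to a winner $c'$ rather than to the dummy, so $\sigma(c')<|\pi^{-1}(c')|\le q+1$. Replacing $c'$ by $c$, as in the proof of \eqref{eq:exchange}, increases the score, a contradiction. For Droop Greedy Monroe, let $u_i$ count the unsatisfied supporters of $c$ who are unassigned at the start of round $i$, and let $u_{k+1}\le q$ count those given to the dummy. As in Lemma~\ref{lem:upper}, a round without fillers has $u_i=u_{i+1}$, and a round with fillers has $2u_i\le u_{i+1}+\kappa_i$. Since $\kappa_i\le q+1$ and $u_i$ is an integer, backward induction gives $u_1\le q$.

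Now take the induced payments with the new value of $x$. For every loser $c$,
\[
B(c)\le q+r(q+1-x)=q+\frac{r(k+1-r)}{k+1},
\]
and the right-hand side equals $x$ if $r\in\{0,k\}$. Suppose that a coalition $S$ with $w=|W_S|<\ell$ violates Droop-FPJR or Droop-PJR+. With the strict size requirement, the proof of Lemma~\ref{lem:certificate} produces a loser with $B(c)>(\ell-w)x\ge x$. This is impossible for $r\in\{0,k\}$. So both axioms hold in this case, and each of them implies Droop-PJR.

If $0<r<k$, take a main party of size $r(q+1)+q$ and $k-r$ parties of size $q$. Give $r$ seats to the main party and one to each other party. This satisfies $n-q$ voters, which is optimal because of the dummy. Droop Greedy Monroe can output the same committee, since every party has exactly $q$ unassigned voters after the first $r$ seats go to the main party. However, $r+1<k+1$ and $r>0$ imply that the main party has $(r+1)q+r>(r+1)x$ voters. So the committee violates Droop-PJR.
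\end{proof}

\end{document}
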